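# Depth-Free Generalization and Bayes Consistency of Random Interpolating ReLU Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a Gaussian ReLU classifier of width $p$ and depth $L$ that is conditioned to fit $m$ examples exactly. The probability of fitting decays exponentially in $L$, so bounds based on it become empty for deep networks. We show that two examples with opposite labels already account for this decay, and we obtain guarantees that do not depend on $L$.

If a network with $N$ parameters and $k$ layers fits the data with a margin, the test error is $\tilde O((N+pk)/m)$. If the labels are noisy, we need no assumption on how they depend on the input. For inputs with a bounded density, at any sufficiently large fixed width and uniformly in $L\ge m$, the error of one conditioned network tends to the limiting error of the nearest neighbour rule. The majority vote of the conditioned networks attains the Bayes error, on average over the sample size. For Lipschitz label probabilities bounded away from $0$ and $1$, in dimension at least four, it does so at the minimax rate up to a logarithm.

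## 1 Introduction

Depth enlarges the set of decision boundaries that a ReLU network can draw, but a random network makes little use of this freedom. Li [13] computed how often a great circle crosses the decision boundary of a Gaussian ReLU classifier. Without biases the mean crossing rate is at most that of a hyperplane, at every depth. With biases and weight variance below $2$, the estimated rate decays geometrically. That work ends by asking what training does to the boundary.

We consider the simplest model of training: draw networks from the same ensemble until one classifies every training example correctly. In small experiments such networks generalize about as well as networks trained by gradient descent [4]. The usual explanation is a volume argument. If a random network fits $m$ examples with probability $V$, a random fitting network has test error at most about $\log(1/V)/m$ [3, 18].

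This explanation breaks down as the depth grows. A deep random network gives two fixed inputs the same label with probability exponentially close to one. Hence $\log(1/V)$ grows at least linearly in the depth, even for two examples. Noisy labels pose a second difficulty. A deep network can fit all of the noise, and nothing visible prevents the fit from ruining its predictions elsewhere.

This work shows that conditioned networks learn despite both difficulties. Let $s_L$ be the largest probability with which the decision boundary separates two given inputs. The test error is governed by the ratio $V/s_L$. We prove lower bounds on this ratio that do not involve $L$, without computing either of its terms.

For clean labels, this removes the depth of the network from the sample complexity. For noisy labels, we show that the ensemble can fit the noise at a cost equal to its entropy plus $o(m)$. This identifies the limiting error of a single network. It also shows that the fraction of fitting networks that label a new input $+1$ approaches the true probability of that label. The learning rule uses no noise model, no explicit regularizer and no tuning of the depth.

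## 2 Related work

Mean-field recursions describe how random networks propagate a pair of inputs [16], and Jakub and Nica [10] study the collapse of the angle between them at finite width. Li [13, Proposition D.7] follows a random $2\times2$ covariance matrix through the layers. We use the two-input version of that chain, conditioned on a rare event.

A second line studies random networks that fit the data. Valle-Pérez et al. [18] apply PAC-Bayes bounds to them. Buzaglo et al. [3] prove generalization from a narrow teacher, for quantized networks of the teacher's depth and for continuous networks of depth two. The closest result for deeper networks is that of Madhow and Wang [14]. For uniform weights and a teacher of width $w$ and depth $k$, they obtain the rate $\tilde O(wk\,pL/m)$, and they also study corrupted labels. For Gaussian weights, our Theorem 3.2 has no factor $L$, and the width $p$ no longer multiplies the teacher's width. Bounds on the leading coefficient of the Bayesian free energy that are independent of depth are known when the network is fixed and $m\to\infty$ [11]. Our bounds hold for all large $L$ at a fixed $m$. Bayesian inference at large depth has also been analysed for linear networks [7] and for networks with nearly linear activations [8].

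A third line concerns interpolation of noise. Manoj and Srebro [15] bound the error of the shortest interpolating program. Harel et al. [9] prove that random interpolating threshold networks with binary weights overfit in a tempered way, with a bound that depends on the size of the network. Both works proceed by encoding the noise at a cost close to its entropy, and we follow that plan. Theorem 3.3 treats continuous ReLU networks of unbounded depth with arbitrary label probabilities, and it adds consistency of the vote. In fixed dimension, interpolation with the kernel of an infinitely wide ReLU network of fixed depth is inconsistent [6].

Several of our tools have known ancestors. Charging the prior to a few examples is the idea of sample compression. Deleting a typical step of a Markov chain is in the spirit of ratio limit theorems [12]. Storing the labels of a group of inputs in one real number is used in [19], and we read them out by the mechanism that lets $\sin(\alpha x)$ shatter large sets. We use the tent-map networks of [17, 21]. The passage from code length to prediction error is due to Barron [1]; see also [2, 22].

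## 3 Generalization of conditioned ReLU ensembles

**Random ReLU ensembles.** We use the ensemble of [13] with input dimension $p_0=d$ and hidden widths $p_1=\dots=p_{L-1}=p$. For $h^{(0)}=x\in[0,1]^d$,

$$h^{(l)}=\big(W^{(l)}h^{(l-1)}+b^{(l)}\big)^+,\qquad W^{(l)}_{ij}\sim\mathcal N(0,\sigma_w^2/p_{l-1}),\quad b^{(l)}_i\sim\mathcal N(0,\sigma_b^2).\tag{1}$$

All parameters are independent. Layer $L$ is linear with two outputs, and $g$ is their difference. The predicted label is $\operatorname{sgn}g(x)$. We write $\hat h^{(l)}=h^{(l)}/\sqrt{p_l}$.

The values $\sigma_w,\sigma_b>0$ are arbitrary and fixed. **Throughout, $p\ge p_*$**, where $p_*$ depends only on $\sigma_w$. Unless stated otherwise, the constants $c,C>0$ depend only on $\sigma_w$ and $\sigma_b$.

**Conditioning on data.** For a sample $\mathcal D=((x_i,y_i))_{i\le m}$ with $y_i=\pm1$, put

$$V_L(\mathcal D)=\mathbb P\big(y_ig(x_i)>0\text{ for all }i\big),\qquad s_L=\sup_{x,x'}\mathbb P\big(g(x)>0>g(x')\big).\tag{2}$$

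The *conditioned ensemble* is (1) conditioned on the event that defines $V_L(\mathcal D)$. If $V_L(\mathcal D)=0$, we leave the ensemble unconditioned. When $\mathcal D$ contains both labels, $V_L(\mathcal D)\le s_L$.

**Encoders.** Let $\mathcal E_k(\mathcal D)$ be the event that

$$\hat h^{(k)}(x_i)=0\ \text{ when }y_i=+1,\qquad \hat h^{(k)}(x_i)\in[1,\infty)\,e_1\ \text{ when }y_i=-1.$$

It involves only the first $k$ layers, so its probability does not depend on $L$.

**Theorem 3.1 (The cost of depth).**

*(a) $0<s_L\le\min\{(1-4^{-p})^{L-1},\ \sigma_b^{-1}(\sigma_w^2/2)^{L/2}\}$.*

*(b) For every sample $\mathcal D$, every $k\ge1$ and every $L\ge k+3$,*

$$V_L(\mathcal D)\ \ge\ e^{-Cpk}\;\mathbb P(\mathcal E_k(\mathcal D))\;s_L.\tag{3}$$

The proof is in Appendix B.

**Clean labels.** From now on the examples are i.i.d. copies of a pair $(x,y)$, and $g$ is drawn from the conditioned ensemble. Let $\operatorname{err}(g)$ be the probability that $g$ misclassifies a fresh example.

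A *teacher* is a scalar-valued ReLU network $g^*$ acting on $x/\sqrt d$, with hidden widths at most $p$, in which every weight matrix and bias vector has Frobenius norm at most $1$. Any network of such widths can be rescaled to this form without changing its labels. The teacher has *margin* $\gamma\in(0,1]$ on $\mathcal D$ if $y_ig^*(x_i)\ge\gamma$ for all $i$.

**Theorem 3.2.** *Let the law of $(x,y)$ and the depth $L$ be arbitrary, and let $m\ge3$. With probability at least $1-\delta$ the following holds. Suppose that $\mathcal D$ contains both labels, and that some teacher with $k$ layers and $N$ parameters has margin $\gamma$ on $\mathcal D$. Put $\ell=\log(mN/\gamma)$. If $L\ge k+C\ell$, then*

$$\operatorname{err}(g)\le C\,\frac{(N+pk+\ell)\,\ell+\log(1/\delta)}{m}.\tag{4}$$

The teacher may depend on the sample, so the ensemble competes with the best teacher without knowing its depth. The proof is in Appendix C.

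**Noisy labels.** Let $\mu$ be the law of $x$, and let $\eta(x)=\mathbb P(y=1\mid x)$. The Bayes error and the limiting error of the nearest neighbour rule [5] are

$$\operatorname{err}^*=\mathbb E\min(\eta,1-\eta),\qquad \operatorname{err}^{\rm NN}=\mathbb E\,[2\eta(1-\eta)].$$

Let $\hat\eta_t(x)$ be the probability that $g(x)>0$ in the ensemble conditioned on the first $t$ examples. The *vote* predicts $+1$ when $\hat\eta_t(x)\ge\frac12$.

Divide $[0,1]^d$ into $M^d$ equal cubes, called cells. Let $I_M=H(y\mid\text{cell of }x)-H(y\mid x)$, where $H$ is conditional entropy. Define

$$\varepsilon_m^2=\min_{M:\ M^d\ge m^{2/3}}\Big\{I_M+\frac{M^d(p+\log m)\log m}{m}\Big\}.\tag{5}$$

The cell averages of $\eta$ converge to $\eta$ in $L^1(\mu)$, so $I_M\to0$. Therefore $\varepsilon_m\to0$ for every measurable $\eta$ when $p$ is fixed, and more generally when $p=o(m^{1/3}/\log m)$.

**Theorem 3.3.** *Suppose that $\mu$ has a density bounded by $A$, that each label has probability at least $1/A$, and that $p\ge3d+2$. There is a constant $C=C(\sigma_w,\sigma_b,d,A)$ such that the following hold for all $m\ge3$ and all $L\ge m$.*

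*(a) A single conditioned network satisfies $\mathbb E\,|\operatorname{err}(g)-\operatorname{err}^{\rm NN}|\le C\varepsilon_m$.*

*(b) The conditioned ensemble recovers the label probabilities:*

$$\frac1m\sum_{t=0}^{m-1}\mathbb E\,\|\hat\eta_t-\eta\|_{L^1(\mu)}\le C\varepsilon_m.\tag{6}$$

*Consequently, the expected error of the vote, averaged over $t<m$, is at most $\operatorname{err}^*+2C\varepsilon_m$.*

*(c) Suppose that $\operatorname{err}^*>0$ and $\varepsilon_m\to0$. Then the decision boundary $\{g=0\}\cap[0,1]^d$ has $(d-1)$-dimensional measure at least $c_0m^{1/d}$ with probability tending to $1$, uniformly in $L\ge m$. Here $c_0>0$ depends only on the law of $(x,y)$.*

The proof is in Appendix D. By Crofton's formula, part (c) bounds from below the number of times a random line crosses the boundary. So in this model of training, label noise makes the crossing rate diverge with the sample size.

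**Corollary 3.4.** *In the setting of Theorem 3.3, let $\eta$ take values in $[\frac14,\frac34]$ and be Hölder continuous with exponent $\beta\le\min(1,d/4)$. Then*

$$\varepsilon_m=O\big(\sqrt p\;m^{-\beta/(2\beta+d)}\log m\big).$$

Indeed, the relative entropy between Bernoulli laws with means $\eta$ and $u$ is at most $(\eta-u)^2/(u(1-u))$. This gives $I_M=O(M^{-2\beta})$, and we take $M=\lceil m^{1/(2\beta+d)}\rceil$. The power of $m$ is the minimax rate of the excess error for such classes [20].

**Remark.** Exact fitting matters here. Suppose that we replace it by a likelihood that allows each label to be wrong with a fixed probability. The posterior then has a density with respect to (1) that is bounded independently of $L$. By Theorem 3.1(a), it gives any two inputs the same label with probability tending to $1$ as $L\to\infty$. Modelling the noise in this way prevents learning at large depth, while interpolating the noise permits it.

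## 4 Derivation

We outline the arguments here. The appendices contain the complete proofs.

**From many examples to two.** On $\mathcal E_k(\mathcal D)$, one more layer can send all positive examples to one point and all negative examples to another. The collapse is exact, and it occurs on an open set of weights, because ReLU vanishes on a half-line. The remaining layers then only have to separate two points. It remains to compare the probability of doing so in about $L-k$ layers with $s_L$.

**Deleting a layer.** Two inputs are described at each layer by the $2\times2$ covariance of their pre-activations. Except with probability $e^{-cp}$, one layer changes this matrix by at most a constant factor. Separation has probability at least $e^{-CL}$, with $C$ independent of $p$. So for large $p$, even after conditioning on separation, most pairs of consecutive layers distort the covariance by a bounded factor.

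A single layer can imitate such a pair at a cost of $e^{-Cp}$. Averaging over the position of the pair shows that removing a layer lowers the separation probability by at most this factor. Repeating the step gives (3).

**Fitting noise at the cost of its entropy.** Take $n=M^d$ cells. A first block of layers finds the cell $j$ of the input and retrieves a threshold $u_j$ and a weight $\alpha_j$. The weight $\alpha_j$ is left random. A second block compares $u_j$ with a sawtooth function of $2^J(1+\alpha_j)(1+x_1)$.

As $\alpha_j$ varies, the phases of the examples in cell $j$ equidistribute on a torus, provided that $J$ exceeds their number by a logarithmic factor. Their labels then behave like independent coins of bias $u_j$. The first block costs $\tilde O(pn)$ nats. The second needs $O(J)$ layers at precision $e^{-O(J)}$ and costs $O(pJ+J^2)$. When $n\ge m^{2/3}$ we can take $J=\tilde O(m^{1/3})$, and we obtain

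$$V_L(\mathcal D)/s_L\ \ge\ e^{-\tilde O(pn)}\prod_i u(y_i\mid x_i).$$

Here $u(y\mid x)$ is the probability of label $y$ under the coin of the cell of $x$. A change of measure turns this inequality into Theorem 3.3.

## 5 Conclusion

A deep random ReLU classifier rarely separates two given inputs. Once it is conditioned to fit data, this rarity has no effect on the guarantees proved here. The conditioned network learns small teachers with a sample size independent of its own depth. On noisy data it overfits exactly as much as the nearest neighbour rule, and voting removes the excess error.

The results concern exact conditioning, and they give no efficient algorithm and no statement about gradient descent. The guarantee for the vote is averaged over sample sizes, whereas the guarantee for a single network holds at each sample size. We do not know whether the exponent $2/3$ in (5) can be lowered.

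## A Notation

In the variables $\hat h^{(l)}$, every hidden layer has the form $\hat h^{(l)}=(\hat W\hat h^{(l-1)}+\hat b)^+$. The *normalized* weights and biases have variances $\sigma_w^2/p$ and $\sigma_b^2/p$, and $\|\hat h^{(0)}\|\le1$.

The *cost* of an event is minus the logarithm of its probability. The symbol $\preceq$ is the positive semidefinite order, and $\mathbf 1=(1,1)^\top$. For $u:[0,1]^d\to[0,1]$ we write $u(1\mid x)=u(x)$ and $u(-1\mid x)=1-u(x)$. Since $\sigma_b>0$, we have $g(x)\ne0$ almost surely for each $x$.

## B Proof of Theorem 3.1

### B.1 The covariance chain

Fix two inputs. Given the earlier layers, the pre-activation pairs of the units of layer $l$ are i.i.d. $\mathcal N(0,\Sigma_l)$. Here $\Sigma_l$ is $\sigma_b^2\mathbf 1\mathbf 1^\top$ plus $\sigma_w^2$ times the Gram matrix of the two vectors $\hat h^{(l-1)}$. So $(\Sigma_l)$ is a Markov chain with transition

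$$\Sigma\ \mapsto\ \Sigma'=\sigma_b^2\mathbf 1\mathbf 1^\top+\frac{\sigma_w^2}p\sum_{i=1}^pz_i^+(z_i^+)^\top,\qquad z_i\overset{\rm iid}\sim\mathcal N(0,\Sigma).\tag{7}$$

It takes values in $\mathcal S=\{\Sigma:\Sigma\succeq\sigma_b^2\mathbf 1\mathbf 1^\top,\ \Sigma_{12}\ge0\}$.

For a covariance matrix $\Sigma$ with positive diagonal, write its correlation as $\cos\theta(\Sigma)$. Define

$$F_1(\Sigma)=\theta(\Sigma)/2\pi,\qquad F_{j+1}(\Sigma)=\mathbb E\,F_j(\Sigma').$$

Then $\mathbb P(g(x)>0>g(x'))=F_L(\Sigma_1)$. A singular matrix in $\mathcal S$ annihilates $(1,-1)^\top$. All later states then do so too, and $F_1$ vanishes on them.

Suppose that $0\prec\Sigma\preceq\bar\Sigma\preceq\rho\Sigma$. Then the density of $\mathcal N(0,\Sigma)$ is at most $\rho$ times that of $\mathcal N(0,\bar\Sigma)$. Each $F_j$ is the expectation of a fixed nonnegative function of at most $p$ such vectors, so

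$$F_j(\Sigma)\le\rho^pF_j(\bar\Sigma).\tag{8}$$

**Lemma B.1.** *There is $\kappa=\kappa(\sigma_w)\ge1$ such that the following hold for every nonsingular $\Sigma\in\mathcal S$.*

*(a) With probability at least $1-3e^{-p/160}$, we have $\kappa^{-1}\Sigma\preceq\Sigma'\preceq\kappa\Sigma$.*

*(b) If $\rho^{-1}\Sigma\preceq\tilde\Sigma\preceq\rho\Sigma$, then $F_j(\tilde\Sigma)\le e^{C_\rho p}F_{j+1}(\Sigma)$ for all $j\ge1$. The constant $C_\rho$ depends only on $\rho$ and $\sigma_w$.*

*Proof.* Write $z=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian, and let $v\in\mathbb R^2$. If $v_1v_2\le0$, then $|v^\top z^+|\le|v^\top z|$, because ReLU is positively homogeneous and 1-Lipschitz. If $v_1v_2>0$, then $\Sigma_{12}\ge0$ gives

$$(v^\top z^+)^2\le2|\xi|^2(v_1^2\Sigma_{11}+v_2^2\Sigma_{22})\le2|\xi|^2\,v^\top\Sigma v.$$

Hence $z^+(z^+)^\top\preceq2|\xi|^2\Sigma$.

Since $\Sigma_{12}\ge0$, we have $z^+=z$ for all $\xi$ in some sector of opening $\pi/2$. Divide this sector into three equal parts. Let $E$ be the event that $\sum_i|\xi_i|^2\le4p$ and that each outer part contains at least $p/40$ vectors $\xi_i$ of norm at least $1$. One vector qualifies for a given outer part with probability $e^{-1/2}/12>1/20$. Chernoff's bounds give $\mathbb P(E)\ge1-3e^{-p/160}$.

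Two such vectors from different outer parts make an angle in $[\pi/6,\pi/2]$. Their outer products therefore sum to at least $(1-\cos\frac\pi6)I$. It follows that for $\lambda\ge1$, on the dilated event $\lambda E$,

$$\frac{\lambda^2\sigma_w^2}{300}\,\Sigma\ \preceq\ \Sigma'\ \preceq\ (1+8\lambda^2\sigma_w^2)\,\Sigma.$$

Taking $\lambda=1$ proves (a).

For (b), take $\lambda^2=\max(1,300\rho/\sigma_w^2)$. On $\lambda E$ we have $\tilde\Sigma\preceq\Sigma'\preceq\rho(1+8\lambda^2\sigma_w^2)\tilde\Sigma$. A change of variables gives $\mathbb P(\lambda E)\ge e^{-2\lambda^2p}\,\mathbb P(E)$. Apply (8) on $\lambda E$ and take the expectation. ∎

### B.2 Deleting a layer

Let $q=2(\sigma_w^2+\sigma_b^2)$. Then $qI\in\mathcal S$, and we put $a_L=F_L(qI)$.

**Lemma B.2.** *For all $L\ge2$, $a_L\le e^{Cp}a_{L-1}$.*

*Proof.* Since $a_1=1/4$, we may assume $L\ge3$. Run the chain from $\Sigma_1=qI$. Call a step *irregular* if it starts at a nonsingular state and violates the inequalities of Lemma B.1(a). Given the past, this has probability at most $\zeta=3e^{-p/160}$. We choose $p_*$ so large that $(8\zeta)^{1/6}\le1/(8\kappa^2)$.

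We have $\sin^2\theta(\Sigma)=\det\Sigma/(\Sigma_{11}\Sigma_{22})$. So a step that is not irregular divides $\sin\theta$ by at most $\kappa^2$. Restricting to paths without irregular steps gives

$$a_L\ge\frac1{2\pi}(2\kappa^2)^{-(L-1)}.\tag{9}$$

Form $n=\lfloor(L-1)/2\rfloor\ge(L-1)/3$ disjoint pairs of consecutive steps. Call a pair *good* if neither step is irregular, and let $G$ be the number of good pairs. A union bound over the set of bad pairs, together with (9), gives

$$\mathbb P(G<n/2)\le2^n(2\zeta)^{n/2}\le(8\kappa^2)^{-(L-1)}\le a_L/2.$$

Consequently,

$$\frac{a_L}2\le\mathbb E[F_1(\Sigma_L);\,G\ge n/2]\le\frac2n\sum_{\text{pairs}}\mathbb E[F_1(\Sigma_L);\text{ the pair is good}].\tag{10}$$

Consider the pair that leads from $\Sigma_l$ to $\Sigma_{l+2}$. Only nonsingular $\Sigma_l$ contribute. If the pair is good, then $\kappa^{-2}\Sigma_l\preceq\Sigma_{l+2}\preceq\kappa^2\Sigma_l$. By the Markov property and Lemma B.1(b), its term in (10) equals

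$$\mathbb E[F_{L-l-1}(\Sigma_{l+2});\text{ good}]\le e^{Cp}\,\mathbb E\,F_{L-l}(\Sigma_l)=e^{Cp}a_{L-1}.$$

There are $n$ terms, so $a_L\le4e^{Cp}a_{L-1}$. ∎

**Lemma B.3.** *For all $L\ge2$, $s_L\le e^{Cp}a_L$.*

*Proof.* Regard the output as a function $\tilde g$ of the pre-activation vector of layer 1. Let $Z,Z'\in\mathbb R^p$ be these vectors for two inputs, and let $\Sigma$ be the covariance of $(Z_i,Z_i')$. Let $Z''\sim\mathcal N(0,qI_p)$ be independent of everything else.

Almost surely, $\tilde g(Z)>0>\tilde g(Z')$ implies $\tilde g(Z)>0>\tilde g(Z'')$ or $\tilde g(Z'')>0>\tilde g(Z')$. Therefore

$$F_L(\Sigma)\le F_L(\operatorname{diag}(\Sigma_{11},q))+F_L(\operatorname{diag}(q,\Sigma_{22})).$$

The diagonal entries of $\Sigma$ lie in $[\sigma_b^2,q]$. By (8), each term is at most $(q/\sigma_b^2)^pa_L$. ∎

### B.3 Completing the proof

*Part (b).* Condition on $\mathcal E_k(\mathcal D)$. In layer $k+1$, require that unit 1 has normalized bias $b\in[\frac12,1]$ and that its normalized weight from unit 1 is at most $-1$. Require that every other unit has a negative bias and a negative weight from unit 1. These requirements cost at most $Cp$.

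Then $\hat h^{(k+1)}$ equals $be_1$ on all positive examples and $0$ on all negative examples. The covariance of these two points in layer $k+2$ is $\Sigma_*=\sigma_b^2\mathbf 1\mathbf 1^\top+\sigma_w^2b^2e_1e_1^\top$. It satisfies $C^{-1}\Sigma_*\preceq qI\preceq C\Sigma_*$. By Lemmas B.1(b), B.2 and B.3, in this order, the remaining layers produce the correct labels with probability at least

$$F_{L-k-1}(\Sigma_*)\ge e^{-Cp}a_{L-k-2}\ge e^{-Cpk}a_L\ge e^{-Cpk}s_L,$$

where $C$ increases from one inequality to the next.

*Part (a).* Positivity follows as in (9), starting from two distinct inputs. For $\Sigma\in\mathcal S$, a unit is inactive on both inputs with probability at least $1/4$. If all units of a layer are inactive on both inputs, the two outputs coincide. This gives the first bound.

For the second, let $\Delta_l$ be the difference of the two pre-activations of a unit in layer $l$. The inequality $(s^+-t^+)^2+((-s)^+-(-t)^+)^2\le(s-t)^2$ and symmetry give $\mathbb E\Delta_{l+1}^2\le(\sigma_w^2/2)\,\mathbb E\Delta_l^2$. Also $\mathbb E\Delta_1^2\le\sigma_w^2$. Finally, $g/\sqrt2$ has the law of one output unit, and this unit separates the inputs only if its bias lies in an interval of length $|\Delta_L|$. Hence $s_L\le\sup\mathbb E|\Delta_L|/(\sqrt{2\pi}\sigma_b)\le\sigma_b^{-1}(\sigma_w^2/2)^{L/2}$. ∎

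## C Clean labels

### C.1 Planting a small network

We plant a small network in the first few units of each layer and make all other units *silent*, meaning that they output $0$. All parameters below are normalized. We use four estimates.

**(P1)** For $\epsilon\le1$, requiring one parameter to lie within $\epsilon$ of a value $t$ costs at most $C(1+pt^2)+\log(1/\epsilon)$. To see this, integrate the density over the interval of radius $\min(\epsilon,p^{-1/2})$ around $t$.

**(P2)** Suppose that only $w$ specified coordinates of the preceding layer can be nonzero. These are nonnegative. So a unit is silent on every input if its bias and these $w$ weights are negative, which costs $(w+1)\log2$.

**(P3)** Suppose that the $m$ examples have features of norm at most $2$ in the preceding layer. With probability at least $1/2$, the $m$ weighted sums of a unit are all at most $2\sigma_w\sqrt{2\log(2m)/p}$. A bias below minus this number makes the unit silent on the sample. The total cost is at most $C\log m$.

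**(P4)** Suppose that only one unit is not silent, and that on each example its value is either $0$ or at least $\gamma'$, where $\gamma'\le\frac12$. A following unit with weight in $[3,4]$ and bias in $[-\gamma',0]$ preserves $0$ and at least doubles the other values. After $\lceil\log_2(1/\gamma')\rceil$ such layers the nonzero values are at least $1$. With (P1) and (P2), this costs at most $C(p+\log(1/\gamma'))\log(1/\gamma')$.

### C.2 Proof of Theorem 3.2

*The encoder.* Divide the first weight matrix and all biases of the teacher by $k+1$, and reverse the sign of its output. All activation vectors now have norm at most $1$. With $\gamma'=\gamma/(2k+2)$, the output is at most $-2\gamma'$ on positive examples and at least $2\gamma'$ on negative examples.

Plant this network in the first $k$ layers, with each parameter accurate to $\epsilon=\gamma'/(4k\sqrt N)$. Silence the other units by (P3). On the sample, the Euclidean error $e_l$ of the planted pre-activations satisfies

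$$e_0=0,\qquad e_l\le(1+\epsilon\sqrt N)\,e_{l-1}+2\epsilon\sqrt N.$$

So $e_l\le4k\epsilon\sqrt N=\gamma'$ for $l\le k$, which also justifies the use of (P3). The last planted unit is therefore $0$ on positive examples and at least $\gamma'$ on negative ones.

By (P4), we obtain $\mathcal E_{k'}(\mathcal D)$ for some $k'\le k+C\ell$, at total cost at most $C(N+pk+\ell)\ell$. Theorem 3.1 gives

$$\log\big(s_L/V_L(\mathcal D)\big)\le C(N+pk+\ell)\,\ell.\tag{11}$$

*The test error.* Let $\mathcal T$ be the event that $\mathcal D$ contains both labels. Write $\mathbb E_0$ for expectation when $g$ is drawn from (1) independently of $\mathcal D$. For every $\Psi\ge0$, the definition of the conditioned ensemble gives

$$\mathbb E[\mathbf 1_{\mathcal T}\,V_L(\mathcal D)\,\Psi(g,\mathcal D)]\le\sum_{i\ne i'}\mathbb E_0\big[\mathbf 1\{g(x_i)>0>g(x_{i'})\}\,\mathbf 1\{g\text{ fits }\mathcal D\}\,\Psi(g,\mathcal D)\big].\tag{12}$$

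Take $\Psi=e^{(m-2)\operatorname{err}(g)}$. Given $g$, the other $m-2$ examples are fitted with probability at most $1/\Psi$. So the right side is at most $m^2s_L$. By Markov's inequality, with probability at least $1-\delta$, either $\mathcal T$ fails or

$$(m-2)\operatorname{err}(g)\le\log\big(s_L/V_L(\mathcal D)\big)+\log(m^2/\delta).$$

This event does not refer to any teacher. Together with (11), it proves the theorem. ∎

## D Noisy labels

In this appendix constants may also depend on $d$ and $A$, and $m$ is larger than such a constant.

### D.1 The ensemble dominates independent coins

**Proposition D.1.** *Let $n=M^d\in[m^{2/3},m]$. Let $u$ be a fixed function that equals $u_j\in[1/m,1-1/m]$ on the $j$-th cell. With probability at least $1-C/m$ over the inputs, for every choice of labels and every $L\ge Cn\log m$,*

$$V_L(\mathcal D)\ge s_L\,e^{-R}\prod_{i=1}^mu(y_i\mid x_i),\qquad R=Cn(p+\log m)\log m.\tag{13}$$

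*Proof.* Put $\tau=m^{-3}$ and

$$B=\lceil6Am^{1/3}\rceil,\qquad J=3\lceil24B\log_2m\rceil.$$

The *core* of a cell is the set of its points at distance at least $\tau$ from its boundary. Some input misses the cores with probability at most $2dAM\tau m\le C/m$. By Chernoff's bound, some cell contains more than $B$ inputs with probability at most $n2^{-B}\le1/m$. We discard both events.

We plant a network in two blocks and silence all other units by (P2). The construction does not depend on the sample.

**Step 1: the first block.** Layer 1 creates $d+2$ units, called registers, with values $X_r=1+x_r$ for $r\le d$, $P=1$ and $U=1$. Every later layer of the block copies them. For each cell $\prod_r[l_r,l_r+1/M]$ in turn, with index $j$, we add the following layers.

1. From the registers, compute the $2d$ units $(l_r-x_r)^+$ and $(x_r-l_r-1/M)^+$. Their sum $v$ is $0$ on core $j$ and at least $\tau$ on the other cores.
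2. Apply $v\mapsto(3v-\tau)^+$ a total of $\lceil\log_2(2/\tau)\rceil$ times. Now $v=0$ on core $j$ and $v\ge2$ on the other cores.
3. Compute $\iota_j=(1-v)^+$, which is $1$ on core $j$ and $0$ on the other cores.
4. Add $\alpha_j\iota_j$ to $P$ and $u_j\iota_j$ to $U$. The weight $\alpha_j\in[0,2]$ is left free.

A final layer keeps only $X_1,P,U$. The block has $O(n\log m)$ layers, width at most $3d+2$ and bounded parameters. On core $j$ its output is $(1+x_1,\,1+\alpha_j,\,1+u_j)$. On the cores, every pre-activation has modulus between $\tau$ and $m^C$, and its sign depends only on the cell.

Now let each parameter other than the $\alpha_j$ vary by at most $\epsilon=m^{-C_1}$. This includes the weights whose nominal value is zero.

In the nominal network, the auxiliary units read only the $X_r$ and write only to $P$ and $U$, and these two registers feed only themselves. So a directed path passes through the auxiliary units of at most one cell. Hence every product of consecutive nominal weight matrices, with their entries replaced by absolute values, has norm at most $m^C$. As long as the accumulated errors are at most $1$, each layer introduces a new error of at most $\epsilon m^C$. By induction over the layers, all errors are at most $\epsilon m^{C'}$, where $C'$ does not depend on $C_1$.

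For large $C_1$ the activation pattern on each core is therefore the nominal one, for all $\alpha\in[0,2]^n$. In particular, on core $j$ the units $\iota_{j'}$ with $j'\ne j$ are exactly zero. So there the three outputs depend on $\alpha$ only through $\alpha_j$, and each is an affine function of $x$ plus $\alpha_j$ times another affine function of $x$.

Thus $\Phi_j(x,\alpha_j):=PX_1$ is a polynomial of degree at most four. It is within $C\epsilon m^{C'}$ of $(1+\alpha_j)(1+x_1)$ on a box whose sides are at least $1/(2m)$. By equivalence of norms on polynomials of degree four, the second derivatives of the difference are at most $C\epsilon m^{C'+2}$. We fix $C_1$ so large that all errors are less than $m^{-3}$ and, on core $j$,

$$\partial_{x_1}\partial_\alpha\Phi_j\ge\tfrac12,\qquad|\partial_\alpha^2\Phi_j|\le1.\tag{14}$$

**Step 2: the second block.** Let $T(v)=2v^+-4(v-\frac12)^+$, and let $T^r$ be its $r$-th iterate. For $v\in[0,1]$ we have [17, 21]

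$$T^r(v)=2\operatorname{dist}(2^{r-1}v,\mathbb Z),\qquad\Big|v^2-v+\sum_{s=1}^r4^{-s}T^s(v)\Big|\le4^{-r-1}.$$

Also $PX_1/16=((P+X_1)/8)^2-(|P-X_1|/8)^2$. Compute this product to accuracy $2^{-J-5}m^{-3}$ and then apply $T^{J+5}$, carrying $U$ along. This gives a network of depth $O(J)$ that computes

$$\Upsilon=U-1-2\operatorname{dist}(2^JPX_1,\mathbb Z)$$

within $m^{-3}$ from the actual outputs of the first block. Its parameters and its width are bounded by an absolute constant, and we take $p_*$ larger than this constant.

Changing its parameters by $\epsilon'\le1$ changes its output by at most $e^{CJ}\epsilon'$. We plant it with precision $e^{-C_2J}$, so that the total error is at most $2m^{-3}$. We reverse the sign of its last unit and follow it by (P4) with $\gamma'=m^{-2}/4$. The whole construction has $k\le Cn\log m$ layers, and

$$y_i\Upsilon(x_i)\ge m^{-2}/2\ \text{ for all }i\quad\Longrightarrow\quad\mathcal E_k(\mathcal D).\tag{15}$$

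Let $\vartheta$ denote all parameters of the first $k$ layers except $\alpha$. Let $\Omega$ be the event that $\vartheta$ meets the requirements of Steps 1 and 2. By (P1), (P2) and (P4), the cost of $\Omega$ is at most

$$Cn(p+\log m)\log m+CJ(p+J)\le C'n(p+\log m)\log m,\tag{16}$$

because $J^2\le Cm^{2/3}\log^2m$. The vector $\alpha$ is independent of $\vartheta$ and has density at least $e^{-Cpn}$ on $[0,2]^n$.

**Step 3: independent frequencies.** Fix $\vartheta\in\Omega$ and $\alpha\in[0,1]^n$. For an input $x_i$ in core $j$, put $\omega_i=\partial_\alpha\Phi_j(x_i,\alpha_j)$. Call $(\vartheta,\alpha)$ *generic* if

$$\Big|\sum_i\nu_i\omega_i\Big|\ge m^{-12B}\tag{17}$$

for every nonzero integer vector $\nu$ with $\|\nu\|_\infty\le m^6$ whose support consists of at most $B$ inputs in one core.

At most $m^{8B}$ vectors in $\mathbb Z^m$ have this size and sparsity. Fix one of them and a core, and choose $i$ with $\nu_i\ne0$. Condition on all coordinates of all inputs except the first coordinate of $x_i$. By (14), the values of this coordinate for which $x_i$ is in the core and (17) fails have total length at most $4m^{-12B}$. So over the random inputs, $(\vartheta,\alpha)$ fails to be generic with probability at most $4An\,m^{-4B}\le4Am^{-3}$.

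Now give $\vartheta$ its law conditioned on $\Omega$, and give $\alpha$ the uniform law on $[0,1]^n$. By Fubini's theorem and Markov's inequality, for all inputs outside an event of probability $8Am^{-3}$, the generic pairs have measure at least $1/2$. Fix such inputs, and fix arbitrary labels.

**Step 4: equidistribution.** Fix a generic pair and a cell $j$. Replace $\alpha_j$ by $\alpha_j+s_j$, where $s_j$ is uniform on $[0,2^{-2J/3}]$. By (14), for the inputs in this cell,

$$|2^J\Phi_j(x_i,\alpha_j+s_j)-\varphi_i|\le2^{-J/3}\le m^{-3},\qquad\varphi_i:=2^J\Phi_j(x_i,\alpha_j)+2^J\omega_is_j.$$

Let $\mathcal I_i$ be the arc of those $\varphi\in\mathbb R/\mathbb Z$ with $y_i(u_j-2\operatorname{dist}(\varphi,\mathbb Z))\ge m^{-2}$. Its length is $u(y_i\mid x_i)-m^{-2}$. If $\varphi_i\in\mathcal I_i$, then example $i$ satisfies the inequality in (15).

Shorten $\mathcal I_i$ by $m^{-2}$ at each end. Convolve the indicator of the shortened arc with the probability density proportional to $\cos^{2K}(\pi\varphi)$, where $K=m^6$. The result $\psi_i$ is a trigonometric polynomial of degree at most $K$, with

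$$0\le\psi_i\le1,\qquad\int\psi_i\ge(1-3/m)\,u(y_i\mid x_i)\ge m^{-2}.$$

Outside $\mathcal I_i$ we have $\psi_i\le(2K+1)e^{-\pi^2K/m^4}\le e^{-m^2}$. Therefore, with products taken over the inputs in cell $j$,

$$\prod_i\mathbf 1_{\mathcal I_i}(\varphi_i)\ge\prod_i\psi_i(\varphi_i)-e^{-m^2}.$$

Expand the product on the right in Fourier series. There are at most $m^{7B}$ terms, with coefficients of modulus at most $1$. By (17), the average over $s_j$ of each nonconstant term has modulus at most $m^{12B}2^{-J/3}\le m^{-12B}$. Since $\prod_i\int\psi_i\ge m^{-2B}$,

$$\mathbb P_{s_j}\big(\varphi_i\in\mathcal I_i\text{ for all inputs in cell }j\big)\ge\prod_i\int\psi_i-m^{-5B}-e^{-m^2}\ge\frac12\prod_i\int\psi_i.$$

**Step 5: conclusion.** Take the $s_j$ independent. Each cell depends only on its own $s_j$. So for a generic pair, the network with parameters $(\vartheta,\alpha+s)$ lies in $\mathcal E_k(\mathcal D)$ with probability at least

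$$2^{-n}(1-3/m)^m\prod_{i\le m}u(y_i\mid x_i).$$

The generic pairs have measure at least $1/2$. When $\alpha$ is uniform on $[0,1]^n$, the sum $\alpha+s$ has density at most $1$ and is supported in $[0,2]^n$. Comparing with the Gaussian density of $\alpha$ and using (16), we get

$$\mathbb P(\mathcal E_k(\mathcal D))\ge e^{-Cn(p+\log m)\log m}\prod_{i\le m}u(y_i\mid x_i).$$

Theorem 3.1(b) now gives (13). ∎

### D.2 Proof of Theorem 3.3

The left sides in (a) and (b) are at most $1$, so we may assume that $\varepsilon_m$ is smaller than a fixed constant. Then $m$ is large, and the minimizing $M$ in (5) satisfies $CM^d\log m\le m\le L$.

Let $\bar\eta(x)=\mathbb P(y=1\mid\text{cell of }x)$, defined arbitrarily on null cells. Apply Proposition D.1 with $u=(1-2/m)\bar\eta+1/m$. Put $t_0=\lceil\sqrt m\rceil$. Let $\mathcal G$ be the event that (13) holds and that both labels occur among the first $t_0$ examples. Then $\mathbb P(\mathcal G^c)\le C/m$.

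For $0\le t<m$, define

$$\Xi_t=\sum_{i>t}\log\frac{\eta(y_i\mid x_i)}{u(y_i\mid x_i)}.$$

Since $u(y\mid x)\ge(1-2/m)\bar\eta(y\mid x)$, we have $\mathbb E\,\Xi_t\le mI_M+C$. Since $\mathbb Ee^{-\Xi_t}\le1$, the negative part of $\Xi_t$ has mean at most $1$. Hence

$$R+\mathbb E\,\Xi_t^+\le Cm\varepsilon_m^2.\tag{18}$$

**A change of measure.** Let $\Psi\ge0$ be a function of $g$ and the inputs. Suppose that its average over any $m-2$ of the inputs is at most $\Psi_*$, whatever the values of $g$ and the other two inputs. Apply (12) to $\Psi/\prod_i\eta(y_i\mid x_i)$. On the right side only the labels predicted by $g$ contribute, and their probability cancels the denominator. On the left side use (13). This gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{-R-\Xi_0}\,\Psi\big]\le m^2\Psi_*.\tag{19}$$

**Part (a).** Put

$$D=\operatorname{err}(g)-\frac1m\sum_i\eta(-\operatorname{sgn}g(x_i)\mid x_i).$$

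For fixed $g$, this is an average of centred i.i.d. variables with range of length $1$. Omitting two summands gives a variable $D'$ with $|D-D'|\le2/m$. Hoeffding's inequality gives $\mathbb P(|D'|>t)\le2e^{-2mt^2}$, and so $\mathbb Ee^{mD'^2}\le3$. Thus (19) applies to $\Psi=e^{mD^2/2}$ with $\Psi_*=3e^2$.

By Jensen's inequality,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,(mD^2/2-R-\Xi_0)^+\big]\le\log(1+3e^2m^2).$$

With (18), this yields $\mathbb E[\mathbf 1_{\mathcal G}D^2]\le C\varepsilon_m^2$.

On $\mathcal G$ the network fits the sample, so the average in $D$ equals $\frac1m\sum_i\eta(-y_i\mid x_i)$. This last average has mean $\operatorname{err}^{\rm NN}$ and variance at most $1/m$. Part (a) follows.

**Part (b).** Let

$$H_t=1-\int\sum_y\sqrt{\hat\eta_t(y\mid x)\,\eta(y\mid x)}\,d\mu(x).$$

The comparison of total variation with Hellinger distance gives $\|\hat\eta_t-\eta\|_{L^1(\mu)}^2\le2H_t$. Consider

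$$Q=\prod_{t=t_0}^{m-1}e^{H_t}\sqrt{\frac{\hat\eta_t(y_{t+1}\mid x_{t+1})}{\eta(y_{t+1}\mid x_{t+1})}}.$$

Given the first $t$ examples, the factor with index $t$ has mean $e^{H_t}(1-H_t)\le1$. Hence $\mathbb EQ\le1$ and $\mathbb E(\log Q)^+\le1$.

Let $\mathcal D_{t_0}$ consist of the first $t_0$ examples. On $\mathcal G$ we have $V_L(\mathcal D_{t_0})\le s_L$, so (13) gives

$$\prod_{t=t_0}^{m-1}\hat\eta_t(y_{t+1}\mid x_{t+1})=\frac{V_L(\mathcal D)}{V_L(\mathcal D_{t_0})}\ge e^{-R}m^{-t_0}\prod_{i>t_0}u(y_i\mid x_i).$$

It follows that on $\mathcal G$,

$$\sum_{t=t_0}^{m-1}H_t\le\log Q+\tfrac12\big(R+t_0\log m+\Xi_{t_0}\big).$$

For $t<t_0$, and on $\mathcal G^c$, use $H_t\le1$. By (18), $\frac1m\sum_{t<m}\mathbb EH_t\le C\varepsilon_m^2$. The Cauchy–Schwarz inequality gives (6).

Wherever the vote differs from the Bayes rule, $|2\eta-1|\le2|\hat\eta_t-\eta|$. So its excess error is at most $2\|\hat\eta_t-\eta\|_{L^1(\mu)}$.

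**Part (c).** Write $r=\operatorname{err}^*$. Take a new grid with $K=\lfloor(r^2m/4)^{1/d}\rfloor$ cubes per side. Every classifier that is constant on these cubes has error at least $r$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{K^d}e^{-r^2m/2}\to1$, each of them misclassifies at least $rm/2$ examples.

Suppose that the decision boundary of $g$ has measure at most $c_1K$. Let $O_g$ be the set on which $\operatorname{sgn}g$ differs from its majority value on the surrounding cube. Apply the Poincaré inequality to the indicator of $\{g>0\}$ in each cube and sum over the cubes. This shows that $O_g$ has volume at most $C_dc_1$. We choose $c_1$ so that $\mu(O_g)\le r/4$.

If such a $g$ fits the sample, then on the event above at least $rm/2$ inputs lie in $O_g$. Let $\Psi$ be the indicator that the boundary has measure at most $c_1K$ and that at least $rm/2$ inputs lie in $O_g$. By Hoeffding's inequality, for large $m$ we may take $\Psi_*=e^{-r^2m/20}$ in (19). Together with (18) and Markov's inequality,

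$$\mathbb P(\mathcal G,\ \Psi=1)\le\mathbb P\big(R+\Xi_0>r^2m/40\big)+m^2e^{-r^2m/40}\le\frac{C\varepsilon_m^2}{r^2}+m^2e^{-r^2m/40}.$$

The right side tends to $0$ and does not depend on $L$. Since $K$ is of order $m^{1/d}$, this proves (c). ∎
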